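# Completeness of Slope Criteria for Nonlinear Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slope and coderivative criteria of metric subregularity are sufficient but, in general, not necessary. We determine how far such criteria can go for set-valued mappings from complete metric spaces to $\mathbb R^m$. A lower semicontinuous, locally bounded lower estimate of slopes or coderivatives guarantees subregularity with a given gauge if and only if it implies a modified slope criterion for one function of two variables. The best guaranteed modulus is attained and is given by a Hamilton–Jacobi obstacle problem. A theorem of the alternative yields the weakest possible point-based condition in terms of residual directions and abnormal multipliers. Norms and smooth gauges do not reach this condition: they can miss the Hölder order of a polynomial mapping by an arbitrarily large factor. For pairs of sets, the condition is strictly weaker than intrinsic transversality.

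## 1 Introduction

Metric subregularity bounds the distance to the solution set of an inclusion by the size of the residual. It is usually verified by estimating slopes or coderivatives from below at points which are not solutions. This approach goes back to Ioffe [11] and Azé and Corvellec [1]. Refined criteria have been found by Ioffe and Outrata [12], Zheng and Ng [22], Gfrerer [10], and Bai, Ye and Zhang [2]; see also [18]. Nonlinear versions can be found in [6, 15, 17]. Kruger [15] arranged the nonlinear theory in three levels, measuring the residual by a radial function $\varphi(|y|)$, a function $g(y)$, or a function $f(x,y)$.

For general mappings, none of these local criteria is necessary. It is natural to ask whether the sequence of refinements has an end. *Which first-order estimates imply subregularity, and with what gauge and modulus?*

Two earlier results come closest to this question. For real-valued functions, desingularization of the slope is governed by an integrability condition (Bolte, Daniilidis, Ley and Mazet [5]). Gfrerer [10] proved that his condition is necessary for linear subregularity to survive all smooth perturbations vanishing to first order; cf. [7]. Stability is a stronger requirement, however, and weaker conditions suffice for the unperturbed mapping.

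This article answers the question for finite dimensional range spaces. We consider arbitrary lower semicontinuous, locally bounded estimates
$$\|x^*\|\ge H(\pi(x),y,p)\quad\text{for all }x^*\in D^*F(x,y)(p),$$
and their metric space counterparts. Here $\pi(x)$ records the distance to the reference point and any finite number of further Lipschitz functions of $x$.

Theorem 4.1 shows that every such estimate which implies subregularity is a special case of the modified slope criterion of [15], slightly relaxed, with no loss in the modulus. The three levels of [15] correspond to three kinds of estimates. In the point-based setting, the criterion of [15] is complete in its original form, and the only obstruction is a closed set with prescribed normals, which we call a barrier (Theorems 5.1 and 5.2). The gauges needed for this can be nonconvex and nonsmooth even for polynomial mappings.

The proofs use Perron's method for viscosity solutions (Ishii [14]; cf. [3]). We apply it from above, together with a Dini argument, as Bayraktar and Sîrbu [4] did in stochastic control. No convexity, coercivity or continuity of $H$ is needed. The result is analogous to the converse Lyapunov theorems of control theory, particularly that of Rifford [20], and the word "barrier" comes from differential games [13].

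Section 2 collects the tools. Section 3 introduces first-order tests and the associated obstacle problem. Completeness is proved in Section 4. Section 5 treats point-based criteria, examples and subtransversality.

## 2 Preliminaries

Throughout, $Y=\mathbb R^m$ has the Euclidean norm $|\cdot|$ and unit sphere $\mathbb S$. Products carry the maximum metric. A *mapping* is a set-valued mapping $F:X\rightrightarrows Y$ with closed graph, defined on a complete metric space, together with a point $\bar x\in S:=F^{-1}(0)$. A point $(x,y)\in\operatorname{gph}F$ is *outer* if $x\notin S$. Outer points satisfy $y\ne0$ and form a relatively open subset of the graph.

A *gauge* is a continuous function $g:Y\to\mathbb R_+$ with $g(0)=0$ and $\inf_{|y|\ge\varepsilon}g(y)>0$ for all $\varepsilon>0$. As in [15], $F$ is *metrically $g$-subregular* at $(\bar x,0)$ if
$${}^sr_g[F]:=\liminf_{\substack{x\to\bar x\\ x\notin S,\ y\in F(x)}}\frac{g(y)}{d(x,S)}>0.$$
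When $g=\varphi(|\cdot|)$, we speak of *$\varphi$-subregularity*.

The symbols $\partial$ and $N$ denote the Fréchet subdifferential and normal cone, and
$$D^*F(x,y)(p):=\{x^*\mid (x^*,-p)\in N_{\operatorname{gph}F}(x,y)\}.$$
We also use the upper subdifferential $\partial^+u:=-\partial(-u)$. Two elementary rules will be applied without comment:

- if $u\le v$ near $w$ and $u(w)=v(w)$, then $\partial^+v(w)\subset\partial^+u(w)$;
- if $\chi\in C^1$ and $\chi'>0$, then $\partial^+(\chi\circ u)(w)=\chi'(u(w))\,\partial^+u(w)$.

**Lemma 2.1 (Variational tools).**

(i) (Ekeland [9].) Let $\mu\ge0$ be lower semicontinuous on a complete metric space, $\mu(x_0)<\infty$ and $\gamma>0$. Then some $\hat x$ minimizes $\mu+\gamma d(\cdot,\hat x)$ and satisfies $\mu(\hat x)+\gamma d(\hat x,x_0)\le\mu(x_0)$.

(ii) (Fuzzy sum rule [19, Theorem 2.33].) On an Asplund space, let $f_1$ be Lipschitz, let $f_2$ be lower semicontinuous, and let $f_1+f_2$ have a finite local minimum at $w$. For every $\varepsilon>0$, there are $w_1,w_2$ within $\varepsilon$ of $w$ such that $0\in\partial f_1(w_1)+\partial f_2(w_2)+\varepsilon\mathbb B^*$.

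**Lemma 2.2.** Let $u$ be finite and upper semicontinuous near a point $w$ of a finite dimensional space.

(i) If $P\in\partial^+u(w)$, there is a $C^1$ function $\psi$ with $\psi(w)=u(w)$, $\nabla\psi(w)=P$, and $\psi>u$ on a punctured neighbourhood of $w$.

(ii) Let $(-P,\lambda)$ be a Fréchet normal to the hypograph of $u$ at $(w,t)$. Then there are $w_k\to w$, $P_k\in\partial^+u(w_k)$ and $\lambda_k>0$ such that $u(w_k)\to u(w)$, $\lambda_k\to\lambda$ and $\lambda_kP_k\to P$.

*Proof.* Part (i) is [21, Proposition 8.5]. In (ii), downward translations map the hypograph into itself. Hence $\lambda\ge0$, and $(-P,\lambda)$ is also a Fréchet normal at $(w,u(w))$. The assertion is now [21, Theorem 8.9] applied to $-u$. ∎

**Lemma 2.3.** Let $\mathcal G$ be a nonempty family of continuous functions, closed under finite minima. If $\inf\mathcal G<\psi$ on a compact set $K$, where $\psi$ is continuous, then $h<\psi$ on $K$ for some $h\in\mathcal G$.

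*Proof.* Finitely many of the open sets $\{h<\psi\}$ cover $K$. ∎

## 3 Slopes and First-Order Tests

### 3.1 Slopes and coderivatives

For a function $\phi$ on $\operatorname{gph}F$ and $\rho>0$, the $\rho$-slope of [15] is
$$|\nabla F|_{\phi,\rho}(x,y):=\limsup_{\substack{(x',y')\to(x,y)\\ (x',y')\in\operatorname{gph}F\setminus\{(x,y)\}}}\frac{[\phi(x,y)-\phi(x',y')]_+}{\max\{d(x',x),\rho|y'-y|\}}.$$
It is zero at isolated points of the graph. Put $|\nabla F|_\phi:=\sup_{\rho>0}|\nabla F|_{\phi,\rho}$. When $\phi(x,y)=\langle p,y\rangle$, we write $|\nabla F|_{p,\rho}$ and $|\nabla F|_p$.

The following relationships are standard; cf. [15, Section 4.2].

**Proposition 3.1 (Slopes and coderivatives).** Let $X$ be Asplund and $(x,y)\in\operatorname{gph}F$.

(i) If $x^*\in D^*F(x,y)(p)$, then $|\nabla F|_p(x,y)\le\|x^*\|$.

(ii) If $|\nabla F|_{p,\rho}(x,y)<\gamma$ and $\varepsilon>0$, there are $(x',y')\in\operatorname{gph}F$ within $\varepsilon$ of $(x,y)$ and $x^*\in D^*F(x',y')(p')$ with $\|x^*\|\le\gamma+\varepsilon$ and $|p'-p|\le\gamma\rho+\varepsilon$.

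*Proof.* (i) On the graph,
$$\langle p,y-y'\rangle\le\|x^*\|\|x'-x\|+o(\|x'-x\|+|y'-y|).$$

(ii) The function $\langle p,y'\rangle+\gamma\|x'-x\|+\gamma\rho|y'-y|$ has a local minimum over the graph at $(x,y)$. Apply Lemma 2.1(ii) to this function and the indicator of the graph. ∎

### 3.2 Tests

Fix a finite dimensional normed space $Z\ne\{0\}$. A *position map* for $F$ is a nonexpansive map $\pi:X\to Z$ such that $\|\pi(x)\|=d(x,\bar x)$ whenever $F(x)\ne\emptyset$.

The basic example is $Z=\mathbb R$ with $\pi=d(\cdot,\bar x)$. Using the maximum norm, one can append finitely many nonexpansive functions vanishing at $\bar x$. In Sections 3 and 4, every mapping comes with a position map. Set
$$Q_\delta:=\{(z,y)\in Z\times Y\mid \|z\|\le\delta,\ |y|\le\delta\},\qquad Q:=Q_1.$$

A *test* is a function $H(z,y,p)\ge0$, defined for $(z,y)\in Q$, $y\ne0$ and $p\in Y$, which is lower semicontinuous, locally bounded, and positively homogeneous in $p$. A mapping *passes* $H$ if, at all outer points near $(\bar x,0)$,
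$$|\nabla F|_p(x,y)\ge H(\pi(x),y,p)\quad\text{for all }p\in Y.\tag{1}$$
A test is *valid for $g$* if every mapping which passes it is metrically $g$-subregular.

When $X$ is Asplund, (1) can be replaced in this definition by
$$\|x^*\|\ge H(\pi(x),y,p)\quad\text{for all }p\in Y,\ x^*\in D^*F(x,y)(p).\tag{2}$$
Indeed, Proposition 3.1(i) shows that (1) implies (2). For the converse, let $\rho,\varepsilon\downarrow0$ in Proposition 3.1(ii) and use the lower semicontinuity of $H$.

For example, let $g=\varphi(|\cdot|)$ be as in [15], $\gamma>0$ and $0<\rho<\inf_{(0,1]}\varphi'$. The modified subdifferential criterion of [15] corresponds to
$$H(z,y,p)=\gamma\sup\{\lambda>0\mid |p/\lambda-\nabla g(y)|<\rho,\ g(y)<\gamma\|z\|\}.$$
Here and below, $\sup\emptyset=0$.

### 3.3 Certificates and subsolutions

We first record the slope criterion in the form which will prove complete.

**Proposition 3.2 (Slope criterion).** Let $f:Q_\delta\to\mathbb R_+$ be continuous and vanish exactly when $y=0$. Put $\phi(x,y):=f(\pi(x),y)$, and suppose that
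$$\max\left\{|\nabla F|_\phi(x,y),\ \frac{\phi(x,y)}{d(x,\bar x)}\right\}\ge1\tag{3}$$
at all outer points near $(\bar x,0)$. Then $d(x,S)\le\phi(x,y)$ on $\operatorname{gph}F$ near $(\bar x,0)$. In particular, $\tau f\le g$ implies ${}^sr_g[F]\ge\tau$.

*Proof.* Decrease $\delta$ so that (3) holds at all outer points within $\delta$ of $(\bar x,0)$. Let $c>0$ be the minimum of $f$ over $Q_\delta\cap\{|y|=\delta\}$. On the closed ball $B_\delta(\bar x)$, define
$$\mu(x):=\inf\{\phi(x,y)\mid y\in F(x),\ |y|\le\delta\}.$$
By compactness in $Y$, $\mu$ is lower semicontinuous and the infimum is attained when finite.

Let $d(x_0,\bar x)<\delta/2$ and $\mu(x_0)<c$. Suppose that $\mu(x_0)<\gamma d(x_0,S)$ for some $\gamma\in(0,1)$. The point $\hat x$ from Lemma 2.1(i) satisfies
$$0\le\mu(\hat x)<\gamma\bigl(d(x_0,S)-d(\hat x,x_0)\bigr)\le d(\hat x,S)\le d(\hat x,\bar x).$$
Thus $\hat x\notin S$ and $d(\hat x,\bar x)<\delta$. Let $\hat y$ attain $\mu(\hat x)$. Since $\mu(\hat x)<c$, we have $|\hat y|<\delta$. The minimality of $\hat x$ gives $|\nabla F|_\phi(\hat x,\hat y)\le\gamma$, so (3) fails at $(\hat x,\hat y)$.

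This proves the distance estimate. The last assertion follows because $g$ is bounded away from zero outside each neighbourhood of $0$. ∎

**Remark 3.1.** Condition (3) is the modified strict outer slope criterion of [15, Section 3], relaxed by sending $\rho$ to zero at each outer point separately. The growth condition (P2) of [15] is also omitted. The proof above permits this because $\dim Y<\infty$.

With a test we associate the obstacle problem
$$\max\bigl\{H(z,y,\nabla_yu)-\|\nabla_zu\|-1,\ \ u-\|z\|\bigr\}=0,\qquad u(z,0)=0.\tag{4}$$
Its two terms correspond to those in (3). Call a function $f$ *steep* at $(z,y)$ if
$$H(z,y,p)>1+\|\zeta\|\quad\text{for some }(\zeta,p)\in\partial^+f(z,y).$$

A *certificate* is a continuous function $f:Q_\delta\to\mathbb R_+$, $0<\delta\le1$, which

- vanishes exactly when $y=0$;
- is locally Lipschitz where $y\ne0$;
- is steep at each interior point of $Q_\delta$ where $0<f(z,y)<\|z\|$.

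A *subsolution* is an upper semicontinuous function $u:Q\to\mathbb R_+$ such that

- $u(z,y)\le\|z\|$ and $u(z,0)=0$;
- $u$ is not steep at any interior point of $Q$ where $u>0$.

Let $V$ be the pointwise supremum of all subsolutions.

For a subsolution $u$, take $X=Z\times\mathbb R$, $\bar x=0$ and $\pi(z,t)=z$, and define
$$F_u(z,t):=\{y\mid (z,y)\in Q,\ 0\le t\le u(z,y)\}.$$
Its graph is closed. On its domain, $d((z,t),F_u^{-1}(0))=t\le\|z\|$. In particular, $\pi$ is a position map.

**Proposition 3.3.**

(i) If $f$ is a certificate, every mapping which passes $H$ satisfies (3) at all outer points near $(\bar x,0)$.

(ii) If $u$ is a subsolution, then $F_u$ passes $H$.

*Proof.* (i) At an outer point with $\phi(x,y)<d(x,\bar x)$, take $(\zeta,p)$ from the definition of steepness. Then
$$\phi(x,y)-\phi(x',y')\ge\langle p,y-y'\rangle-\|\zeta\|d(x',x)-o\bigl(d(x',x)+|y'-y|\bigr).$$
Hence $|\nabla F|_\phi(x,y)\ge|\nabla F|_p(x,y)-\|\zeta\|>1$.

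(ii) We verify (2). Let $t>0$, $w=(z,y)\in\operatorname{int}Q$, and $x^*=(\xi,\lambda)\in D^*F_u((z,t),y)(p)$. Then $(\xi,-p,\lambda)$ is a Fréchet normal to the hypograph of $u$ at $(w,t)$.

Lemma 2.2(ii) gives $w_k\to w$ with $u(w_k)>0$, numbers $0<\lambda_k\to\lambda$, and $(\zeta_k,p_k)\in\partial^+u(w_k)$ with $\lambda_k(\zeta_k,p_k)\to(-\xi,p)$. Since $u$ is a subsolution,
$$H(w_k,\lambda_kp_k)\le\lambda_k+\|\lambda_k\zeta_k\|.$$
By lower semicontinuity, $H(w,p)\le\lambda+\|\xi\|=\|x^*\|$. ∎

## 4 Metric $g$-subregularity

### 4.1 Approximate certificates

For $0<\eta<1$, let $\mathcal G_\eta$ consist of the Lipschitz functions $h:Q\to(0,\infty)$ with the following property: every point where $|y|\ge\eta$ and $h(z,y)<\|z\|$ is an interior point of $Q$ at which $h$ is steep. This family is closed under finite minima.

Since $H$ is locally bounded, there is a continuous $L:(0,1]\to[1,\infty)$ with $H(z,y,p)\le L(|y|)|p|$. Put
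$$\Lambda(t):=\int_0^t\frac{ds}{L(s)}.$$

**Lemma 4.1.**

(i) The function $W:=\inf\mathcal G_\eta$ is a subsolution.

(ii) Every $h\in\mathcal G_\eta$ satisfies $h(z,y)\ge\min\{\|z\|,\Lambda(|y|)-\Lambda(\eta)\}$.

*Proof.* (i) The function $W$ is nonnegative and upper semicontinuous. For each $\varepsilon>0$, the family contains $\varepsilon+\|z\|$ and $\varepsilon+|y|/\eta$. Hence $W\le\|z\|$ and $W(z,0)=0$.

Suppose that $W$ is positive and steep at an interior point $w$. Take $\psi$ from Lemma 2.2(i) for the corresponding upper subgradient. As $H$ is lower semicontinuous, there is a closed ball $B\subset\operatorname{int}Q\setminus\{y=0\}$ centred at $w$ on which $\psi$ is positive and steep, with $\psi>W$ on $B\setminus\{w\}$.

Choose $\varepsilon>0$ such that $\psi-\varepsilon>0$ on $B$ and $\psi-\varepsilon>W$ on its boundary. By Lemma 2.3, some $h\in\mathcal G_\eta$ is smaller than $\psi-\varepsilon$ on that boundary. Define
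$$\tilde h:=\min\{h,\psi-\varepsilon\}\ \text{ on }B,\qquad \tilde h:=h\ \text{ elsewhere}.$$
This function agrees with $h$ near the boundary of $B$, and so belongs to $\mathcal G_\eta$. But $\tilde h(w)<W(w)$, a contradiction.

(ii) Fix $z$ and denote the right-hand side by $b(y)$. Suppose that $h(z,\cdot)-b$ has a negative minimum at $y_0$. Then $h(z,y_0)<\|z\|$, and $|y_0|>\eta$ because $h>0$. Thus $(z,y_0)$ is an interior point at which $h$ is steep. The corresponding $p$ satisfies $L(|y_0|)|p|>1$.

On the other hand,
$$b(y)-b(y_0)\le h(z,y)-h(z,y_0)\le\langle p,y-y_0\rangle+o(|y-y_0|).$$
For $y=y_0-tp/|p|$, the left-hand side is at least $-t/L(|y_0|)-o(t)$. Letting $t\downarrow0$ gives $L(|y_0|)|p|\le1$, a contradiction. ∎

### 4.2 Completeness

**Theorem 4.1.** For every test $H$ and every gauge $g$,
$$\min_{F\text{ passes }H}{}^sr_g[F]
=\sup\{\tau>0\mid \tau f\le g\text{ for some certificate }f\}
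=\liminf_{\substack{(z,y)\to(0,0)\\ y\ne0}}\frac{g(y)}{V(z,y)},$$
where $g(y)/0=+\infty$. The minimum is attained by a mapping $F_u$.

*Proof.* Denote the last quantity by $\tau_0$. By Propositions 3.2 and 3.3(i), the supremum does not exceed ${}^sr_g[F]$ for any $F$ passing $H$. It therefore suffices to construct a certificate for every $\tau\in(0,\tau_0)$, and a subsolution $u$ with ${}^sr_g[F_u]\le\tau_0$.

*Step 1. One function for each scale.* Let $0<\tau<\tau_1<\tau_0$ and $G:=g/\tau_1$. Choose $\delta\in(0,1)$ with $V\le G$ on $Q_\delta$, and $M\ge1$ with $(1+2/M)\tau\le\tau_1$. For $k\ge0$, put
$$\varepsilon_k:=3^{-k}\max_{|y|\le\delta}G(y).$$
Choose $\eta_k\in(0,\delta)$ so that $\Lambda(\eta_k)\le\varepsilon_k$ and $G(y)\le\varepsilon_{k+1}$ for $|y|\le\eta_k$.

By Lemma 4.1(i), $\inf\mathcal G_{\eta_k}\le V$. Lemma 2.3 gives $h_k\in\mathcal G_{\eta_k}$ with $h_k<G+\varepsilon_k$ on $Q_\delta$. Set
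$$\chi(t):=t+[t-3M-1]_+^2,\qquad f_k:=\varepsilon_k+\varepsilon_k\,\chi(h_k/\varepsilon_k).$$
On $Q_\delta$ we have
$$f_k<G+2\varepsilon_k\quad\text{if }G(y)\le3M\varepsilon_k,\tag{5}$$
$$f_{k+1}<3\varepsilon_{k+1}=\varepsilon_k<f_k\quad\text{if }|y|\le\eta_k,\tag{6}$$
$$f_k\ge\varepsilon_k+h_k\ge\min\{\|z\|,\Lambda(|y|)\}.\tag{7}$$
Here (5) holds because $\chi$ is the identity on $[0,3M+1]$, (6) follows from (5), and (7) follows from Lemma 4.1(ii). By (7) and the quadratic growth of $\chi$, $f_k\to\infty$ locally uniformly on $\{z\ne0,\ y\ne0\}$.

*Step 2. Gluing.* On $Q_\delta$, put
$$f^0:=\min\{\|z\|,\ \inf_kf_k\}.$$
Where $z\ne0$ and $y\ne0$, this is locally a finite minimum of Lipschitz functions.

For each $y\ne0$, some $k$ satisfies $M\varepsilon_k\le G(y)\le3M\varepsilon_k$. Thus (5) gives $f^0\le(1+2/M)G\le g/\tau$. It also gives $f^0(z,0)=0$.

To obtain positivity at $z=0$, define
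$$\ell(y):=\min_{|v|\le1}\Bigl(\min\{\tfrac12\Lambda(|v|),G(v)\}+|v-y|\Bigr),\qquad f:=\max\{f^0,\ell\}.$$
The function $\ell$ is Lipschitz, vanishes only at $0$, and does not exceed $\min\{\Lambda(|y|)/2,G(y)\}$. Hence $\tau f\le g$, and $f$ vanishes exactly when $y=0$ and is continuous there. Near a point $(0,y)$ with $y\ne0$, we have $f=\ell$. So $f$ is locally Lipschitz wherever $y\ne0$.

Consider an interior point $w=(z,y)$ with $0<f(w)<\|z\|$. Then $f^0(w)=f_k(w)$ for some $k$. By (7), $f^0(w)\ge\Lambda(|y|)>\ell(y)$. Consequently, $f=f^0\le f_k$ near $w$, with equality at $w$.

By (6), $|y|>\eta_k$. Also $h_k(w)<f_k(w)<\|z\|$, so $h_k$ is steep at $w$. Since $\chi'\ge1$ and $H$ is homogeneous, $f_k$ is steep at $w$, and so is $f$. Thus $f$ is a certificate.

*Step 3. An extremal mapping.* If $\tau_0=\infty$, take $u=0$. Otherwise, choose $(z_k,y_k)\to(0,0)$ and subsolutions $u_k$ such that
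$$c_k:=u_k(z_k,y_k)>0,\qquad g(y_k)/c_k\to\tau_0.$$
Note that $c_k\le\|z_k\|\to0$.

Let $\theta(t)=t$ for $t\le1$ and $\theta(t)=2-1/t$ for $t\ge1$. Since $0<\theta'\le1$, each $v_k:=c_k\theta(u_k/c_k)$ is a subsolution, and $v_k<2c_k$. Hence $u:=\sup_kv_k$ is upper semicontinuous, being a uniform limit of finite maxima. Wherever $u>0$, the supremum is attained by some $v_k$, and there $\partial^+u\subset\partial^+v_k$. Thus $u$ is a subsolution.

Finally, $y_k\in F_u(z_k,c_k)$, and the distance from $(z_k,c_k)$ to $F_u^{-1}(0)$ is $c_k$. Therefore ${}^sr_g[F_u]\le\tau_0$. ∎

### 4.3 Criteria of validity

Theorem 4.1 and Propositions 3.2 and 3.3 give the following statement.

**Corollary 4.1 (Qualitative criteria).** The following conditions are equivalent:

(a) $H$ is valid for $g$;

(b) all mappings $Z\times\mathbb R\rightrightarrows Y$ passing $H$ are metrically $g$-subregular;

(c) the moduli ${}^sr_g[F]$ of all mappings passing $H$ have a common positive lower bound;

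(d) $V=O(g)$ near the origin;

(e) there is one function $f=O(g)$ as in Proposition 3.2 for which every mapping passing $H$ satisfies the slope criterion (3).

Thus a test involving only $d(x,\bar x)$, $y$ and $p$ is valid on all complete metric spaces as soon as it is valid on $\mathbb R^2$ with the maximum norm.

**Corollary 4.2 (Form of the certificates).** The supremum in Theorem 4.1 is unchanged by each of the following restrictions.

(i) If $H$ does not depend on $z$, one may require $f$ to be independent of $z$.

(ii) If $H(z,Uy,Up)=H(z,y,p)$ for all orthogonal $U$, one may require $f$ to depend on $y$ only through $|y|$.

(iii) If $H\le L|p|$ for a constant $L$, and $\liminf_{y\to0}g(y)/|y|>0$, one may require $f(z,y)\ge c|y|$ for some $c>0$. Then (P2) of [15] holds.

*Proof.* (i) Fix $z_0$ with $0<\|z_0\|<\delta$. Replace $f$ by $f(z_0,\cdot)$, and decrease $\delta$ so that this function is smaller than $\|z_0\|$.

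(ii) Replace $f$ by $\min_Uf(z,Uy)$.

(iii) One can take $\Lambda$ linear. The function $\ell$ in Step 2 is then bounded below by a positive multiple of $|y|$. ∎

The reductions can be combined. The functions $f(x,y)$, $g(y)$ and $\varphi(|y|)$ therefore suffice, respectively, for general tests, tests independent of $x$, and tests which are in addition orthogonally invariant.

## 5 Metric $\varphi$-subregularity

In this section, $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous and concave, $\varphi(0)=0$, and $\varphi'$ is positive and continuous on $(0,\infty)$. This includes the linear and Hölder cases.

### 5.1 The limiting outer kernel

The *limiting outer kernel* $\mathcal N_\varphi[F]$ consists of the pairs $(e,p)\in\mathbb S\times\mathbb S$ for which there are outer points $(x_k,y_k)\to(\bar x,0)$ and vectors $p_k\to p$ with
$$\frac{y_k}{|y_k|}\to e,\qquad\frac{\varphi(|y_k|)}{d(x_k,\bar x)}\to0,\qquad\varphi'(|y_k|)\,|\nabla F|_{p_k,1}(x_k,y_k)\to0.$$
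This closed set pairs directions of residuals with abnormal multipliers.

Since $\varphi'$ is bounded away from zero near $0$, the slopes above tend to zero. If $X$ is Asplund, Proposition 3.1 therefore allows the last condition to be replaced by
$$\varphi'(|y_k|)\|x_k^*\|\to0\quad\text{for some }x_k^*\in D^*F(x_k,y_k)(p_k).\tag{8}$$
For $\varphi(t)=t$, the modified subdifferential criterion of [15, Corollary 5.2(h)] then says exactly that the kernel misses the diagonal $\Delta:=\{(e,e)\mid e\in\mathbb S\}$.

### 5.2 A theorem of the alternative

Let $\mathcal N\subset\mathbb S\times\mathbb S$ be closed. A *barrier* for $\mathcal N$ is a nonempty closed set $C\subset Y$ with $0\notin C$ such that
$$(c/|c|,p)\in\mathcal N\quad\text{whenever }c\in C,\ p\in\mathbb S,\ -p\in N_C(c).$$

A Lipschitz, positively homogeneous gauge $\nu$ is *transversal* to $\mathcal N$ if there is an $\varepsilon>0$ such that, for every $e\in\mathbb S$,
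$$d\bigl((e,p/|p|),\mathcal N\bigr)\ge\varepsilon\quad\text{for some }p\in\partial^+\nu(e).\tag{9}$$
For any positively homogeneous function, the upper subdifferential is constant along open rays, and its elements satisfy Euler's identity. In particular, $\langle p,e\rangle=\nu(e)>0$ in (9).

**Theorem 5.1.** Every closed set $\mathcal N\subset\mathbb S\times\mathbb S$ has either a transversal gauge or a barrier, but not both.

*Proof.* Suppose both exist, and let $c$ minimize $\nu$ over $C$. Every $p\in\partial^+\nu(c)$ satisfies $-p\in N_C(c)$, contrary to (9).

For existence, let $\mathcal G$ consist of the Lipschitz, positively homogeneous gauges $\nu$ which satisfy (9) at all $e\in\mathbb S$ with $\nu(e)<1$, for some $\varepsilon$ depending on $\nu$. This family contains $|\cdot|$ and is closed under finite minima. Its infimum $W$ is upper semicontinuous and positively homogeneous.

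If $W<1$ on $\mathbb S$, Lemma 2.3 gives a member of $\mathcal G$ which is smaller than $1$ on $\mathbb S$, and hence transversal. Otherwise, $C:=\{W\ge1\}$ is nonempty, closed, and does not contain $0$. We show that it is a barrier.

First we claim that
$$e\in\mathbb S,\quad W(e)>0,\quad p\in\partial^+W(e)\quad\Longrightarrow\quad(e,p/|p|)\in\mathcal N.\tag{10}$$
Suppose that this fails. Take $\psi_0$ from Lemma 2.2(i) and put $\psi(y):=|y|\psi_0(y/|y|)$. Euler's identity gives $\nabla\psi(e)=p$.

On a small closed cap $B\subset\mathbb S$ around $e$, the function $\psi$ is positive, satisfies (9) with a fixed $\varepsilon$, and exceeds $W$ except at $e$. Choose $\alpha\in(0,1)$ with $\alpha\psi>W$ on the relative boundary of $B$. By Lemma 2.3, some $\nu\in\mathcal G$ is smaller than $\alpha\psi$ there.

Replacing $\nu$ by $\min\{\nu,\alpha\psi\}$ on the cone over $B$ gives a member of $\mathcal G$. Its value at $e$ is less than $W(e)$. This contradiction proves (10).

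Now let $c\in C$, $p\in\mathbb S$ and $-p\in N_C(c)$. Near $(c,1)$, the hypograph of $W$ is $\{(y,t)\mid y/t\in C\}$. Hence $(-p,\langle p,c\rangle)$ is a Fréchet normal to it at $(c,1)$.

Lemma 2.2(ii) gives $y_k\to c$ with $W(y_k)>0$, and $p_k\in\partial^+W(y_k)$ with $p_k/|p_k|\to p$. By (10) and the closedness of $\mathcal N$, we have $(c/|c|,p)\in\mathcal N$. ∎

### 5.3 Criteria of metric $\varphi$-subregularity

**Theorem 5.2.** Let $\mathcal N\subset\mathbb S\times\mathbb S$ be closed.

(i) If $\mathcal N$ has no barrier, every mapping with $\mathcal N_\varphi[F]\subset\mathcal N$ is metrically $\varphi$-subregular. Moreover, its modified strict $g$-slope in the sense of [15] is positive for $g=\varphi\circ\nu$, where $\nu$ depends only on $\mathcal N$.

(ii) If $\mathcal N$ has a barrier, then, for every gauge $g$, there is a mapping $F:\mathbb R\rightrightarrows Y$ which is not metrically $g$-subregular and satisfies $\mathcal N_\varphi[F]\subset\mathcal N$ for all $\varphi$.

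*Proof.* (i) Take a transversal gauge, scaled so that $c|y|\le\nu(y)\le|y|$ with $c>0$. By concavity,
$$c\,\varphi(|y|)\le g(y)\le\varphi(|y|),\qquad\varphi'(\nu(y))\ge\varphi'(|y|).$$
For $e=y/|y|$, take $p$ from (9). Then $|p|\ge c$ and $\varphi'(\nu(y))p\in\partial^+g(y)$. Consequently,
$$|\nabla F|_{g,1}(x,y)\ge c\,\varphi'(|y|)\,|\nabla F|_{p/|p|,1}(x,y).$$

Suppose that $\max\{|\nabla F|_{g,1}(x,y),\,g(y)/d(x,\bar x)\}$ tends to zero along outer points converging to $(\bar x,0)$. Then the corresponding pairs $(e,p/|p|)$ have a cluster point in $\mathcal N_\varphi[F]$, contrary to (9).

This maximum is therefore at least some $\gamma>0$ near $(\bar x,0)$. Decreasing $\rho$ only increases the $\rho$-slope, so the modified strict $g$-slope is positive. Proposition 3.2, with $f=g/\gamma$ and $\pi=d(\cdot,\bar x)$, gives subregularity.

(ii) Let $C$ be a barrier and $c_0\in C$. Choose a continuous $\psi:\mathbb R\setminus\{0\}\to(0,\infty)$ with $g(\psi(x)c_0)=o(|x|)$ as $x\to0$. Put
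$$F(x):=\psi(x)C\quad(x\ne0),\qquad F(0):=Y.$$
The graph is closed, $F^{-1}(0)=\{0\}$, and ${}^sr_g[F]=0$.

At an outer point, $D^*F(x,y)(p)\ne\emptyset$ implies $-p\in N_{F(x)}(y)=N_C(y/\psi(x))$. By (8), $\mathcal N_\varphi[F]\subset\mathcal N$. ∎

**Corollary 5.1 (Qualitative criteria).** For a mapping $F$, put $\mathcal N:=\mathcal N_\varphi[F]$ and consider these conditions:

(a) $\mathcal N\cap\Delta=\emptyset$;

(b) $\mathcal N\cap U$ has zero $(m-1)$-dimensional Hausdorff measure for some neighbourhood $U$ of $\Delta$;

(c) $\mathcal N$ has a transversal gauge;

(d) $\mathcal N$ has no barrier;

(e) every mapping with the same kernel as $F$ is metrically $\varphi$-subregular.

Then (a) ⇒ (b) ⇒ (c) ⇔ (d) ⇔ (e).

*Proof.* The implication (a) ⇒ (b) follows from closedness. Theorems 5.1 and 5.2 give (c) ⇔ (d) ⇒ (e).

Under (b), the set $\{e-tp\mid(e,p)\in\mathcal N\cap U,\ 0\le t\le2\}$ is Lebesgue null, being a Lipschitz image of a set of zero $m$-dimensional Hausdorff measure. Choose a sufficiently small vector $a$ outside it. The pairs $(e,(e-a)/|e-a|)$, $e\in\mathbb S$, form a compact subset of $U\setminus\mathcal N$. Hence $\nu(y)=|y|-\langle a,y\rangle$ is transversal.

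If (d) fails, take $F_1$ from Theorem 5.2(ii) with $g=\varphi(|\cdot|)$. On $X\times\mathbb R$, consider the mapping with graph
$$\{((x,0),y)\mid y\in F(x)\}\ \cup\ \{((\bar x,t),y)\mid y\in F_1(t)\}.$$
It is not metrically $\varphi$-subregular. Near each outer point, its graph coincides with one of the two parts. Its kernel is therefore $\mathcal N\cup\mathcal N_\varphi[F_1]=\mathcal N$, and (e) fails. ∎

Thus no sufficient condition expressed in terms of the kernel can improve on (d). The next example shows that (d) goes beyond the slope criteria based on norms or smooth gauges.

**Example 5.1.** Let $n\ge1$ be an integer, give $\mathbb R^2$ the Euclidean norm, and put
$$F(x_1,x_2):=(x_1^2-s^2)\,(s,x_1),\qquad s:=x_2^{2n},\qquad\bar x=0.$$
Then $S=\{|x_1|=s\}$. Since $F(t,0)=(0,t^3)$ and $d((t,0),S)\ge t/2$ for small $t>0$, the Hölder order of subregularity is at most $1/3$.

*Corollary 5.1 gives the order $1/3$.* Take
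$$\nu(y):=2|y|-|y_2|=\min\{2|y|+y_2,\ 2|y|-y_2\}.$$
With $R:=(x_1^2+s^2)^{1/2}$, we have $|F|\le R^3$ and $\nu\circ F=|x_1^2-s^2|(2R-|x_1|)$. For $x_1>s$,
$$\partial_1(\nu\circ F)=2x_1(2R-x_1)+(x_1^2-s^2)(2x_1/R-1)\ge R^2.$$
For $0<x_1<s$, the inequality $2R-x_1\ge\sqrt3\,s$ gives
$$-\partial_1(\nu\circ F)=s^2-x_1^2+2x_1\Bigl(2R-x_1-\frac{s^2-x_1^2}{R}\Bigr)\ge s^2\ge R^2/2.$$
By symmetry, $|\langle\nabla\nu(F),\partial_1F\rangle|\ge R^2/2$ at all outer points with $x_1\ne0$.

Let $\varphi(t)=t^{1/3}$ and $(e,p)\in\mathcal N_\varphi[F]$. The vectors
$$R^{-2}\partial_1F=R^{-2}(2x_1s,\ 3x_1^2-s^2)$$
are bounded. By (8), their scalar products with $p$ tend to zero along a defining sequence.

If $e_2\ne0$, the preceding estimate shows that $p$ is not a multiple of $\nabla\nu(e)$. If $e_2=0$, these vectors tend to $(0,-1)$, so $p_2=0$, whereas the gradients of both branches of $\nu$ have nonzero second coordinate.

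The pairs formed by $e\in\mathbb S$ and a normalized gradient of an active branch thus make up a compact set disjoint from the kernel. Hence $\nu$ is transversal.

*Norms and smooth gauges give at most the order $1/(6n)$.* Let $g$ be any gauge with $\partial g(y)\ne\emptyset$ for $y\ne0$. This covers gauges differentiable away from $0$, and $\varphi(\|\cdot\|)$ for every norm. Suppose that $g(y)=o(|y|^{1/(6n)})$ and
$$\max\{|\nabla F|_g(x,y),\ g(y)/|x|\}\ge\gamma>0$$
at all outer points near the origin.

The continuous function
$$M(t):=\max_{|x_1|\le t^{2n}}g(F(x_1,t))$$
is positive for $t>0$, and $M(t)=o(t)$. At a maximizer, which is interior, $g\circ F$ has a Fréchet subgradient $(a_1,a_2)$. Maximality gives $a_1=0$ and $a_2\in\partial M(t)$. For small $t$, the assumed criterion gives $|a_2|\ge\gamma$.

Hence $M$ has no local maximum on some interval $(0,t_0)$. As $M(0)=0$, it is nondecreasing there. It follows that $M'\ge\gamma$ almost everywhere, so $M(t)\ge\gamma t$, a contradiction. △

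### 5.4 Subtransversality

Closed sets $A,B\subset Y$ are *subtransversal* at $\bar x\in A\cap B$ if
$$d(x,A\cap B)=O\bigl(d(x,A)+d(x,B)\bigr)\quad\text{near }\bar x.$$
Let $\mathcal N[A,B]$ consist of the pairs $(e,p)\in\mathbb S\times\mathbb S$ for which there are $a_k\in A\setminus B$ and $b_k\in B\setminus A$, converging to $\bar x$, with
$$\frac{a_k-b_k}{|a_k-b_k|}\to e,\qquad\frac{|a_k-b_k|}{|a_k-\bar x|}\to0,\qquad d(-p,N_A(a_k))+d(p,N_B(b_k))\to0.$$

*Intrinsic transversality* [8, 16] is a standard sufficient condition for subtransversality. It excludes such sequences with $p=e$, even without the middle requirement. It therefore implies $\mathcal N[A,B]\cap\Delta=\emptyset$, and hence the absence of a barrier.

**Corollary 5.2.** A closed set $\mathcal N\subset\mathbb S\times\mathbb S$ has no barrier if and only if every pair with $\mathcal N[A,B]\subset\mathcal N$ is subtransversal.

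*Proof.* Suppose that there is no barrier. For $(a,b)\in A\times B$, put $F(a,b):=\{a-b\}$, adding the value $0$ if $a\in B$ or $b\in A$. Let $F$ be empty elsewhere on $Y^2$. Its graph is closed, and at outer points
$$D^*F((a,b),a-b)(p)=(p+N_A(a))\times(-p+N_B(b)).$$
Its kernel for $\varphi(t)=t$ is thus $\mathcal N[A,B]$.

By Theorem 5.2, each $(a,b)\in A\times B$ near $(\bar x,\bar x)$ lies within $O(|a-b|)$ of a pair with one component in $A\cap B$. Taking for $a$ and $b$ nearest points to $x$ proves subtransversality.

Conversely, let $C$ be a barrier. Fix $e_0\in\mathbb S$, put $c_k:=2^{-k}e_0$, and define
$$B:=\{0\}\cup\{c_k\mid k\ge1\},\qquad A:=\{0\}\cup\bigcup_{k\ge1}\{a\in c_k+4^{-k}C\mid |a-c_k|\le2^{-k-3}\}.$$
These sets are closed, $A\cap B=\{0\}$, and $d(c_k,A)=O(4^{-k})$. They are not subtransversal.

Along any sequence defining $\mathcal N[A,B]$, eventually $b=c_k$ and $|a-c_k|<2^{-k-3}$ for some $k$. Then $N_A(a)=N_C(4^k(a-b))$. Hence $\mathcal N[A,B]\subset\mathcal N$. ∎

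**Example 5.2.** Let $A_0,B_0\subset\mathbb R^2$ be the graphs over $[0,1]$ of $h$ and $-h$, where $h(t)=1+(2t-1)^3$. Put
$$A:=\{0\}\cup\bigcup_{k\ge1}\bigl((2^{-k},0)+8^{-k-1}A_0\bigr),$$
and define $B$ likewise. Only pairs $a,b$ from copies with the same index contribute to $\mathcal N[A,B]$.

Since $h'\ge0$ and $h'$ vanishes only at $1/2$, interior points of the arcs contribute exactly $((0,1),\pm(0,1))$. If $a$ is the right endpoint, then
$$\langle p,(1,6)\rangle\le0\quad\text{and}\quad\langle e,(1,6)\rangle\ge1,$$
so $|e-p|>1/7$. The case of $b$ is symmetric, and the left endpoints lie in $A\cap B$.

Near $\Delta$, the kernel therefore consists of one diagonal point. Intrinsic transversality fails, but Corollary 5.1(b) shows that there is no barrier. △

## 6 Conclusions

For mappings into $\mathbb R^m$, the modified slope criterion with a freely chosen function of two variables subsumes every valid first-order test. The exact guaranteed modulus is determined by the obstacle problem (4). Among conditions on the limiting outer kernel, the absence of a barrier is the weakest sufficient one, simultaneously for all concave $\varphi$ considered in Section 5.

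Completeness here refers to the class of all closed-graph mappings, or of all pairs of closed sets. An individual mapping can be subregular for reasons which these data do not record. Infinite dimensional range spaces are not covered, because the proofs use compactness in $Y$.
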